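# When Is Muon Gradient Descent on Another Loss? The Rigidity of Shared Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon moves a weight matrix along the polar factor of its gradient. When the gradient and the weight share singular frames, this factor is the gradient of the nuclear norm, so Muon is gradient descent on a different loss. We ask whether this can happen in any other way. For matrices of size at least $3\times2$, we prove that it cannot, outside explicit degenerate cases.

Suppose that near one regular point the Muon flow of a smooth loss $L$ follows the paths of the gradient flow of some function $f$, at any speed. Then each level set of $f$ is locally a nuclear-norm sphere, up to the signs of the singular values. On that sphere, the gradient shares its frames with the displacement from the center, and $L$ depends only on the signed singular values of this displacement. We assume neither convexity nor an invertible Hessian.

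As a consequence, two Gaussian measurements already rule out every such $f$ in square matrix sensing. The rigidity of exact gradient representations persists under Newton–Schulz truncation and Gaussian gradient noise. In square and wide matrix regression it is also stable: the polar misalignment equals Muon's distance from all gradient fields, up to a factor independent of dimension.

## 1 Introduction

Gradient descent and Muon [2] start from the same matrix $G=\nabla L(W)=U\Sigma V^\top$. The first steps along $G$, and the second along
$$P(G)=UV^\top .$$
A familiar way to understand an optimizer is to find a modified loss on which gradient descent behaves like it. We call such a loss a *surrogate*.

Beneventano, Abdelmoneum and Poggio [1] connect Muon to their model through a *Shared Frames* condition, under which $P(G)=P(W)$. They treat it as a sufficient condition and measure its failure by $\delta_P=\|P(G)-P(W)\|_F$. Separately, the research prompt reproduced in [1, §2.2] asks whether Muon ever has a surrogate. Their theorems do not take that question up.

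Since $P(W)=\nabla\|W\|_*$, Shared Frames supplies a surrogate at once. We ask the converse: **does every surrogate for Muon come from Shared Frames?**

For related methods, nothing of this kind holds. Normalized gradient descent follows gradient-flow paths on every loss. Sign descent has a locally constant field away from its switching surfaces, so there it is always a gradient flow. We show that matrices behave differently.

**Contributions.**

- **Local rigidity.** A surrogate near one regular point forces Shared Frames about some center. Its level sets are signed nuclear-norm spheres (Theorem 1). The size threshold $3\times2$ is sharp.
- **Stability.** In square and wide regression, the recentered misalignment $\delta_P$ is within a factor $\sqrt{2\kappa}$ of Muon's distance from all gradient fields (Theorem 2). Here $\kappa$ is the condition number of the data Gram matrix.
- **Truncation and noise.** Exact surrogates remain rigid for every Newton–Schulz polynomial and every level of isotropic Gaussian noise (Theorem 3).
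- **Least squares.** For generic measurements, Muon follows the paths of no gradient flow on any open set (Corollary 2).

> **Takeaway.** Outside degenerate cases, Muon is a gradient flow only on losses that are invariant under left and right rotations about a center. The loss it then descends is the nuclear norm about that center, up to signs.

## 2 Related Work

**Modified losses.** Backward error analysis produces modified losses for gradient descent and SGD [4, 5]. Asymmetry of the Jacobian has been used to show that other update rules need not be gradients [6, 7]. Lemma 1 is that test, adapted to a change of speed. Our task is to solve the resulting differential equations for the loss.

**Muon in other geometries.** Muon has been described as steepest descent in the spectral norm [8] and, with weight decay, as constrained optimization [9]. It has also been described as a flow on probability measures [10, 11]. If $\nabla^2L\succ0$, then $P(\nabla L)=(\nabla^2L)^{-1}\nabla\|\nabla L\|_*$, in the spirit of dual-space preconditioning [12]. These descriptions change the geometry. We keep the Euclidean geometry and let the loss change.

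**Quadratic and noisy models.** Muon on quadratics is analyzed in [13, 14]. On the isotropic quadratic, a polar step subtracts one scalar from all singular values [14]. This is the basic example of a surrogate. Xie [15] shows that under Gaussian noise the mean polar update is a scaled gradient step, up to an error cubic in the signal.

**Spectral functions and rigidity.** It is classical that gradients of spectral functions share frames with their argument [3]. In elasticity, the corresponding coaxiality of stress and strain characterizes isotropy [16]. Theorem 1 resembles Liouville's theorem on conformal maps, which also fails in dimension two. Its proof uses Cartan's moving frames [17]. Theorem 2 is modeled on geometric rigidity estimates [18], and uses Li's treatment of structured Sylvester equations [19].

**Summary of distinction.** The sufficiency of Shared Frames is elementary. We prove necessity, starting with no center, no symmetry and no relation between the frames of $G$ and $W$. We know of no earlier classification of Muon's surrogates, and of no earlier lower bound on its distance from all gradient fields.

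## 3 Setup

**Notation.** Unless stated otherwise, $W\in\mathbb R^{m\times n}$ with $m\ge n\ge2$ and $m\ge3$. Wide matrices are covered by transposition. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|$ for the operator norm. For a smooth loss $L$, set
$$G=\nabla L(W)=\sum_{i}\sigma_iu_iv_i^\top,\qquad Q=P(G)=\sum_{\sigma_i>0}u_iv_i^\top,\qquad H=\nabla^2L(W),$$
with $\sigma_1\ge\dots\ge\sigma_n$. The Muon flow is $\dot W=-Q$.

**Definition 1 (Surrogates).** A smooth function $f$ on an open set is a *path surrogate* if $P(\nabla L)=h\nabla f$ for some positive function $h$. It is an *exact surrogate* if $h\equiv1$. A *leaf* is a connected component of a level set of $f$.

**The derivative of the polar map.** Let $G$ have full rank, and put
$$E^\pm_{ij}=u_iv_j^\top\pm u_jv_i^\top\quad(i<j),\qquad \mathcal N_i=\{wv_i^\top:w\perp u_1,\dots,u_n\}.$$
The derivative $D_P$ of $P$ at $G$ is a symmetric operator. It acts as multiplication by
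$$\frac2{\sigma_i+\sigma_j}\ \text{ on }E^-_{ij},\qquad \frac1{\sigma_i}\ \text{ on }\mathcal N_i,\qquad 0\ \text{ on }\{QS:S=S^\top\}.\tag{1}$$
This standard formula (cf. [20]) also follows from (4) below. The noise sensitivity $S(\mu)$ of [1] is $\frac12\operatorname{tr}D_P^2$ in the square case. We will use the eigenspaces of the same operator.

**Regular points.** Consider a linear space $\mathcal V$ of $m\times n$ matrices.

- It is *reducible* if it is block diagonal in fixed orthonormal bases. Precisely, there are orthogonal projectors $(\Pi_1,\Pi_2)\ne(0,0),(I,I)$ with $\Pi_1Z=Z\Pi_2$ for all $Z\in\mathcal V$.
- It is *symmetrizable* if $m=n$ and some orthogonal $O$ makes $O^\top Z$ symmetric for all $Z\in\mathcal V$.
- It is *mixing* if it is neither.

**Definition 2 (Regular point).** A point $W$ is *regular* if:

- **(R1)** $\sigma_n>0$, and the sums $\sigma_i+\sigma_j$ with $i\le j$ are pairwise distinct;
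- **(R2)** the space $\mathcal V_W=\mathbb RG+H[Q^\perp]$ is mixing.

Regular points form an open set, because projectors and orthogonal matrices range over compact sets. A space that is not mixing has codimension at least two, so an invertible Hessian implies (R2). Much less is needed: in Corollary 2(a) the Hessian may have rank two.

## 4 Theoretical Results

Theorem 1 classifies surrogates at regular points. Theorem 2 treats approximate surrogates, and Theorem 3 treats approximate polar maps.

### 4.1 Surrogates Force Shared Frames

*[Flow: $\dot W=-P(\nabla L(W))$, at any positive speed.]*

**Theorem 1 (Rigidity of Surrogates).** *Let $f$ be a path surrogate on a connected open set $\Omega$ of regular points. Then there are smooth maps $C:\Omega\to\mathbb R^{m\times n}$ and $\lambda:\Omega\to\mathbb R^n$ with the following properties.*

*(i) **Shared frames.** The center $C$ is constant on each leaf, and*
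$$W-C=\sum_{i=1}^n\lambda_i\,u_iv_i^\top,\tag{2}$$
*where $u_i,v_i$ are the singular vectors of $\nabla L(W)$. Thus the $\lambda_i$ are the singular values of $W-C$, up to sign and order.*

*(ii) **Nuclear spheres.** On each leaf, $\sum_i\lambda_i$ is constant and $L$ is locally a function of $\lambda$.*

*(iii) **Exact surrogates.** If $f$ is exact, then $C$ is constant on $\Omega$ and $f=\sum_i\lambda_i+\mathrm{const}$. Moreover $L$ is locally a function of $\lambda$ on $\Omega$.*

*(iv) **Signs.** If $L$ is convex, then $\lambda_1>\dots>\lambda_{n-1}>|\lambda_n|$. If also $m>n$, then $\lambda_n>0$, so*
$$P(\nabla L(W))=P(W-C),\qquad \sum_i\lambda_i=\|W-C\|_* .$$

*Conversely, suppose (2) holds. If $C$ is constant, then $\sum_i\lambda_i$ is an exact surrogate. If $C$ and $\sum_i\lambda_i$ are constant on the leaves of a smooth $f$ without critical points, then $f$ or $-f$ is a path surrogate.*

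**Lemma 1 (Commutation).** *Suppose a path surrogate exists near a point where $G$ has full rank. Then the compression $\widetilde H$ of $H$ to $Q^\perp$ commutes with $D_P$.*

*Proof.* Differentiate $Q=h\nabla f$. For $E,E'\in Q^\perp$ this gives
$$\langle D_PHE,E'\rangle=h\,\nabla^2f(E,E'),$$
which is symmetric in $E$ and $E'$. Since $D_P$ is symmetric and $D_PQ=0$, the left side equals $\langle D_P\widetilde HE,E'\rangle$. A product of two symmetric operators is symmetric only if they commute. ∎

*Proof sketch (Theorem 1). Full proof in Appendix A.1.* By Lemma 1 and (R1), the compressed Hessian preserves each eigenspace in (1). Differentiating this fact along a leaf gives three identities among its blocks. The identities leave only three possibilities: a reducible pattern, a symmetrizable pattern, or the pattern of a spectral function. Condition (R2) excludes the first two. The third determines $\lambda$, and a second differentiation shows that $W-\sum_i\lambda_iu_iv_i^\top$ is constant on the leaf. ∎

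### 4.2 Robustness to Approximate Surrogates

*[Flow: Muon on $L(W)=\frac12\|XW-Y\|_F^2$, the regression model of [1].]*

In this subsection $X\in\mathbb R^{p\times m}$ has rank $p$ and $2\le p\le n$, with no order imposed between $m$ and $n$. Put
$$A=XX^\top,\qquad \kappa=\|A\|\,\|A^{-1}\|,\qquad N=X^\top A^{-1/2},\qquad Z=A^{-1/2}(XW-Y).$$
The matrix $N$ has orthonormal columns, and the interpolant nearest to $W$ is $C=W-NZ$. We recenter the misalignment of [1] at this interpolant:
$$\delta_P(W)=\|P(\nabla L(W))-P(W-C)\|_F .$$

Every vector is a gradient at a single point, so we compare fields on an orbit. The points $W_R=C+NZR$, for $R\in SO(n)$, all have the same loss and the same $\delta_P$. With $R$ Haar distributed, define
$$\operatorname{dist}(W)=\inf_f\Big(\mathbb E_R\|P(\nabla L(W_R))-\nabla f(W_R)\|_F^2\Big)^{1/2}.$$
The infimum runs over all $C^1$ functions near the orbit. For $B\succ0$, let $v(B)$ be the variance of the empirical eigenvalue distribution of $B/\|B\|$.

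**Theorem 2 (Distance from All Gradient Fields).** *Suppose $Z$ has rank $p$.*

*(i) **The nuclear norm is nearly optimal.***
$$\frac{\delta_P(W)}{\sqrt{2\kappa}}\le\operatorname{dist}(W)\le\delta_P(W).$$
*The upper bound is the error of $f=\|Z\|_*$.*

*(ii) **A bound without $\kappa$.***
$$\operatorname{dist}(W)\ge\frac{\|AZZ^\top-ZZ^\top A\|_F}{4\|A\|\,\|Z\|^2}.$$

*(iii) **Changes of speed.** For every $f$, there is a point of the orbit where both lower bounds hold for $\min_{h\in\mathbb R}\|P(\nabla L)-h\nabla f\|_F$.*

*(iv) **Random initialization.** Let $Y=XW_*$, and let $W-W_*$ have i.i.d. centered Gaussian entries. Every $f$ that is $C^1$ on $\{\operatorname{rank}Z=p\}$ satisfies*
$$\frac{\mathbb E\|P(\nabla L)-\nabla f\|_F^2}{\mathbb E\|P(\nabla L)\|_F^2}\ge\frac19\,v(A)\,\mathbb E\,v(ZZ^\top).$$

As $p=n\to\infty$, the Marchenko–Pastur law and its edge give $\mathbb E\,v(ZZ^\top)\to1/16$. If $v(A)$ stays bounded below, the relative error therefore does not vanish with width.

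*Proof sketch. Full proof in Appendix A.2.* A gradient field does no work along the orbit on average. Muon's field is equivariant, so its tangential component survives the averaging. A Sylvester equation bounds $\delta_P$ by this component, and a commutator identity gives (ii). ∎

### 4.3 Newton–Schulz Truncation and Gradient Noise

*[Flow: $\dot W=-\Phi(\nabla L(W))$.]*

We consider two replacements for the polar map:
$$\Phi_g(G)=\sum_i g\big(\sigma_i/\|G\|_F\big)\,u_iv_i^\top,\qquad \Phi_s(G)=\mathbb E\,P(G+s\,\Xi).$$
Here $g$ is any odd polynomial of degree at least three, which covers any positive number of Newton–Schulz steps. The matrix $\Xi$ has i.i.d. standard Gaussian entries, and $s>0$ is fixed.

**Theorem 3 (Persistence of Rigidity).** *Let $m\ge n\ge3$, and let $\Phi$ be $\Phi_g$ or $\Phi_s$. Suppose that on an open set $\Omega$ the Hessian of $L$ is invertible and $\Phi(\nabla L)$ is a gradient field. Then $P(\nabla L)$ has an exact surrogate near every point of an open dense set of regular points of $\Omega$. Near each such point, (2) holds with a constant center and $L$ is a function of $\lambda$.*

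*Proof sketch. Full proof in Appendix A.3.* For generic $G$, each space $\mathbb RE^-_{ij}$ and $\mathcal N_i$ is a full eigenspace of $D\Phi$. The Hessian must preserve these spaces, so it commutes with $D_P$. ∎

### 4.4 Consequences and Interpretations

Both corollaries are proved in Appendix A.4.

**Corollary 1 (A Local Surrogate Forces a Global Symmetry).** *Let $L$ be real-analytic on $\mathbb R^{m\times n}$, with an invertible Hessian at some point. An exact surrogate exists on some nonempty open set if and only if there is a matrix $C$ with*
$$L(C+R_1ZR_2)=L(C+Z)\quad\text{for all }Z,\ R_1\in SO(m),\ R_2\in SO(n).$$

By Theorem 3, when $n\ge3$ the same symmetry is necessary for $\Phi_g$ and $\Phi_s$.

**Corollary 2 (Least Squares).** *Let $L(W)=\frac12\sum_{k=1}^p(\langle A_k,W\rangle-y_k)^2$. Suppose $\mathcal V=\operatorname{span}(A_k)$ is mixing, and the matrices satisfying (R1) are dense in $\mathcal V$. Then a path surrogate exists on some nonempty open set if and only if $H$ is a multiple of the identity. Moreover:*

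*(a) For $m=n\ge3$ and any $p\ge2$ independent standard Gaussian measurements, almost surely no nonempty open set carries a path surrogate.*

*(b) Let $L=\frac12\|XW-Y\|_F^2$, where $X$ has full row rank $p$, $\min(p,n)\ge2$ and $\max(p,n)\ge3$. A path surrogate exists on some nonempty open set if and only if $XX^\top$ is a multiple of the identity.*

**Remark 1 (Decoupled weight decay).** Decoupled decay adds a multiple of $W$ to the field. That term is a gradient, so it does not affect whether an exact surrogate exists.

## 5 Examples

**The size threshold.** For $n=1$, every loss is its own path surrogate away from critical points.

For $m=n=2$, write $W=W_++W_-$, with $W_+$ a multiple of a rotation and $W_-$ a multiple of a reflection. If $\|G_+\|_F>\|G_-\|_F$, then $P(G)$ is a positive multiple of $G_+$. So $L=f(W_+)+k(W_-)$ has path surrogate $f(W_+)$ wherever $\|\nabla f\|_F>\|\nabla k\|_F$. Here $f$ is an arbitrary function of two variables.

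**Regularity.** Each excluded structure produces other surrogates.

- A loss whose gradient has a flat spectrum is its own path surrogate. This violates (R1).
- On a loss of the diagonal entries alone, Muon is sign descent. Here $\mathcal V_W$ is reducible.
- The loss $\|W+W^\top\|_F^2$ has exact surrogate $\frac12\|W+W^\top\|_*$. Here $\mathcal V_W$ is symmetrizable.

**Moving centers.** The center in Theorem 1(i) can vary between leaves. Near a matrix satisfying (R1), and for small $B$, define $f$ implicitly by $\|W-fB\|_*=f$. Put $Z=W-fB$ and $L=\frac12\|Z\|_F^2$. Then
$$\nabla f=\frac{P(Z)}{1+\langle P(Z),B\rangle},\qquad \nabla L=Z-\langle Z,B\rangle\nabla f .$$
Hence $P(\nabla L)=P(Z)$, and $f$ is a path surrogate with center $C=fB$.

## 6 A Conditional Link to Network Layers

Suppose layerwise Muon on a smooth network follows the paths of a gradient flow. Freezing all layers but one gives a path surrogate for that layer. If the point is regular for that layer, Theorem 1 applies, with no linearization of the network.

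Lemma 1 also gives a test that needs only a full-rank gradient. A path surrogate forces $\langle HE^-_{ij},E^+_{ij}\rangle=0$, which says that the curvatures along $u_iv_j^\top$ and $u_jv_i^\top$ are equal. Two Hessian–vector products can therefore rule out every surrogate near a checkpoint. We have not run this test on trained networks.

## 7 Discussion

**What Theorem 1 says.** At regular points, Shared Frames about a center, with signs allowed, is equivalent to Muon being a gradient flow. The nuclear norm is measured from $C$, which depends on the loss. The theorem therefore does not say that Muon selects interpolants of small nuclear norm. It does not conflict with the nuclear-norm gap reported in [1].

**Limitations.** We study continuous time without momentum. A surrogate must work on an open set of starting points, and we say nothing about fitting one trajectory. Theorem 2 covers regression with $p\le n$. Theorem 3 covers exact surrogates only.

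**Open problems.** We do not know whether (R1) can be weakened to simple positive singular values. A version of Theorem 2 for general strongly convex losses is also open.

## Appendix A: Proofs of Main Results

### A.1 Full Proof of Theorem 1

**Setup.** Fix a leaf $\mathcal S$. Its tangent space is $Q^\perp$. By (R1) the singular values of $G$ are simple. So locally there are smooth matrices $U=(U_1\ U_2)\in O(m)$ and $V\in O(n)$, where $U_1$ has columns $u_i$ and $V$ has columns $v_i$. Define matrix-valued one-forms on $\mathcal S$ by
$$\omega=U^\top dU=\begin{pmatrix}\beta+\alpha&-\gamma^\top\\ \gamma&\zeta\end{pmatrix},\qquad \nu=V^\top dV=\beta-\alpha,\qquad \theta=U^\top dW\,V=\begin{pmatrix}\xi+\tau\\ \rho\end{pmatrix}.\tag{3}$$
Here $\alpha,\beta,\xi$ are skew $n\times n$ matrices and $\tau$ is symmetric. The blocks $\gamma,\rho$ have columns $\gamma_i,\rho_i$, and are absent if $m=n$.

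The only linear relation among the entries of $\theta$ is $\operatorname{tr}\tau=\langle Q,dW\rangle=0$. Hence the $\xi_{ij}$ with $i<j$, the $\rho_{ai}$, and the $\tau_{ij}$ with $i\le j$ other than $\tau_{nn}$ form a basis of one-forms. Call a linear combination of entries of $\tau$ a *stretch form*.

For any smooth functions $s_i$, the matrix $Z=\sum_is_iu_iv_i^\top$ satisfies
$$\begin{aligned}(U^\top dZ\,V)_{ij}&=(s_i+s_j)\alpha_{ij}+(s_j-s_i)\beta_{ij}+\delta_{ij}\,ds_i\qquad(i,j\le n),\\ (U^\top dZ\,V)_{n+a,i}&=s_i\gamma_{ai}.\end{aligned}\tag{4}$$

Differentiating (3) gives $d\omega=-\omega\wedge\omega$, $d\nu=-\nu\wedge\nu$ and
$$d\theta=-\omega\wedge\theta-\theta\wedge\nu.\tag{5}$$
In blocks, these yield
$$\begin{aligned}
d\alpha&=-\beta\wedge\alpha-\alpha\wedge\beta+\tfrac12\gamma^\top\wedge\gamma,\\
d\xi&=-\beta\wedge\xi-\xi\wedge\beta+\tau\wedge\alpha-\alpha\wedge\tau+\operatorname{skew}(\gamma^\top\wedge\rho),\\
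d\gamma&=-\gamma\wedge(\beta+\alpha)-\zeta\wedge\gamma,\\
d\rho&=-\gamma\wedge(\xi+\tau)-\rho\wedge(\beta-\alpha)-\zeta\wedge\rho.
\end{aligned}\tag{6}$$

**Step 1: The Hessian decouples.** By (1) and (R1), the eigenspaces of $D_P$ in $Q^\perp$ are the lines $\mathbb RE^-_{ij}$, the spaces $\mathcal N_i$, and $\{QS:S=S^\top,\ \operatorname{tr}S=0\}$. By Lemma 1, $\widetilde H$ preserves each of them.

The forms $dG=H\,dW$ and $\widetilde H\,dW$ differ by a multiple of $Q$, so they have the same off-diagonal entries in the frame $(U,V)$. Applying (4) to $G$ gives
$$\alpha_{ij}=c_{ij}\,\xi_{ij},\qquad \gamma_i=M_i\,\rho_i,\qquad \beta_{ij}\text{ is a stretch form}.\tag{7}$$
Here
$$c_{ij}=c_{ji}=\frac{\langle HE^-_{ij},E^-_{ij}\rangle}{2(\sigma_i+\sigma_j)},$$
and the symmetric matrix $\sigma_iM_i$ is the compression of $H$ to $\mathcal N_i$.

**Step 2: Three identities.** Let $i,j,k$ be distinct. Differentiate $\alpha_{ij}=c_{ij}\xi_{ij}$, and collect the terms of the form (stretch form)$\,\wedge\,\xi_{kj}$. The term $dc_{ij}\wedge\xi_{ij}$ and the terms containing $\gamma$ contribute nothing. By (6) and (7),
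$$-c_{kj}\beta_{ik}=c_{ij}(-\beta_{ik}+c_{kj}\tau_{ik}).$$
That is,
$$(c_{ij}-c_{kj})\,\beta_{ik}=c_{ij}c_{kj}\,\tau_{ik}.\tag{8}$$

If $m>n$, differentiate $\gamma_i=M_i\rho_i$ and discard all terms containing an entry of $\rho_i$. For $k\ne i$, the terms containing $\rho_k$ give
$$M_k(\beta_{ki}+c_{ik}\xi_{ki})=M_iM_k(\xi_{ki}+\tau_{ki})+M_i(\beta_{ki}-c_{ik}\xi_{ki}).$$
Separating the stretch forms from $\xi_{ki}$ gives
$$(M_i-M_k)\,\beta_{ik}=M_iM_k\,\tau_{ik},\qquad c_{ik}(M_i+M_k)=M_iM_k.\tag{9}$$

Steps 3 and 4 show that at every point there are numbers $\lambda_i$ with
$$\xi_{ij}=(\lambda_i+\lambda_j)\alpha_{ij},\qquad \tau_{ij}=(\lambda_j-\lambda_i)\beta_{ij}\quad(i\ne j),\qquad \rho_i=\lambda_i\gamma_i.\tag{10}$$
Both steps take place at one fixed point. They use that $\mathcal V_W$ is spanned by $G$ and the values of $dG$.

**Step 3: The case $m>n$.** Join $i$ and $k$ if $c_{ik}\ne0$ or $\beta_{ik}\ne0$. If they are joined, applying (9) to a vector in $\ker M_k$ shows that it lies in $\ker M_i$. By symmetry, $M_i$ and $M_k$ have the same kernel, and hence the same range. If they are not joined, (9) gives $M_iM_k=0$, so the ranges are orthogonal.

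Let $J$ be a connected component of this graph, and let $\mathcal R$ be the common range of the $M_i$ for $i\in J$. Let $\Pi_2$ project onto $\operatorname{span}\{v_i:i\in J\}$, and let $\Pi_1$ project onto $\operatorname{span}\{u_i:i\in J\}\oplus U_2\mathcal R$. By (4) and (7), $\Pi_1Z=Z\Pi_2$ for all $Z\in\mathcal V_W$. By (R2) both projectors are identities, so every $M_i$ is invertible.

Multiply (9) by $M_i^{-1}$ on the left and by $M_k^{-1}$ on the right:
$$(M_k^{-1}-M_i^{-1})\,\beta_{ik}=\tau_{ik}I,\qquad c_{ik}(M_k^{-1}+M_i^{-1})=I.$$
Since $\tau_{ik}\ne0$, both the difference and the sum are scalar matrices. Thus $M_i^{-1}=\lambda_iI$, and (10) follows.

**Step 4: The case $m=n\ge3$.** Let $\Gamma$ be the graph whose edges are the pairs with $c_{ij}\ne0$. Call $i$ and $k$ *twins* if they have the same neighbors outside $\{i,k\}$. Identity (8) gives two facts.

- If $\beta_{ik}\ne0$, then $i$ and $k$ are twins.
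- If $i$ and $k$ have a common neighbor, then $\beta_{ik}\ne0$, so they are twins.

*The graph is connected.* If it had no edge, then $\alpha=0$ and $Q^\top Z$ would be symmetric for all $Z\in\mathcal V_W$, contrary to (R2). So let $J$ be a component containing an edge. A vertex $i\in J$ and a vertex $k\notin J$ are not twins, so $\beta_{ik}=\alpha_{ik}=0$. By (4), $\mathcal V_W$ is reducible unless $J$ contains every vertex.

*The graph contains a triangle.* Suppose not. If $\Gamma$ had an odd cycle, take a shortest one, with consecutive vertices $i,j,k,l$. Then $i$ and $k$ are twins, so $il$ is an edge, which gives a shorter odd cycle. Hence $\Gamma$ is bipartite. Label its two sides by $\varepsilon_i=\pm1$.

If $\varepsilon_i=\varepsilon_k$, then $\alpha_{ik}=0$. Suppose $\varepsilon_i\ne\varepsilon_k$. Since $\Gamma$ is connected and $n\ge3$, one of $i,k$ has a neighbor outside $\{i,k\}$. That neighbor cannot be shared, so $\beta_{ik}=0$. By (4), the matrix $O=U\operatorname{diag}(\varepsilon)V^\top$ then makes $O^\top Z$ symmetric for all $Z\in\mathcal V_W$. This contradicts (R2).

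*The graph is complete.* Take a maximal clique with at least three vertices. Any two of its vertices have a common neighbor, so they are twins. An outside vertex adjacent to one of them would be adjacent to all, contradicting maximality. By connectedness, the clique is all of $\Gamma$.

Put $a_{ij}=1/c_{ij}$. Then (8) reads $(a_{kj}-a_{ij})\beta_{ik}=\tau_{ik}$. Since $\tau_{ik}\neq0$, the difference $a_{kj}-a_{ij}$ does not depend on $j\notin\{i,k\}$. Therefore
$$\lambda_i=\tfrac12(a_{ij}+a_{ik}-a_{jk})$$
does not depend on the choice of distinct $j,k\ne i$. It satisfies $\lambda_i+\lambda_j=a_{ij}$, and (10) follows.

In both cases, the formulas for $\lambda_i$ show that it is smooth on $\Omega$ and independent of the choice of $U$ and $V$.

**Step 5: The center is constant on the leaf.** By (10), the forms $\alpha_{ij},\beta_{ij},\gamma_{ai}$ are nonzero multiples of $\xi_{ij},\tau_{ij},\rho_{ai}$. In particular, taking $i<j$, they are linearly independent.

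Define $C$ by (2). By (4) and (10), $U^\top dC\,V$ is diagonal, with entries $\psi_i=\tau_{ii}-d\lambda_i$. Identity (5) also holds with $C$ in place of $W$. Its off-diagonal entries are
$$\omega_{ij}\wedge\psi_j+\psi_i\wedge\nu_{ij}=0\quad(j\ne i),\qquad \gamma_{ai}\wedge\psi_i=0.$$
Wedging the first equation with $\omega_{ij}$ gives
$$\psi_i\in\operatorname{span}(\omega_{ij},\nu_{ij})=\operatorname{span}(\xi_{ij},\tau_{ij}).$$
The second gives $\psi_i\in\mathbb R\rho_{ai}$.

For fixed $i$, this places $\psi_i$ in $(n-1)+(m-n)=m-1\ge2$ subspaces, any two of which meet only in zero. Hence $\psi_i=0$, so $dC=0$ on $\mathcal S$. This proves (i).

**Step 6: Parts (ii) and (iv), and the converse.** On any submanifold where (2) holds with constant $C$, formula (4) gives $d\lambda_i=u_i^\top dW\,v_i$. Therefore
$$\langle Q,dW\rangle=d\sum_i\lambda_i,\qquad dL=\sum_i\sigma_i\,d\lambda_i.\tag{11}$$
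On a leaf, the first form vanishes and $\lambda$ has constant rank $n-1$. This proves (ii). The first identity in (11) also proves both converse statements.

If $H\succeq0$, then $c_{ij}\ge0$ and $M_i\succeq0$. So $\lambda_i+\lambda_j>0$, and $\lambda_i>0$ when $m>n$. By (4) and (10),
$$0\le\langle HE^+_{ij},E^+_{ij}\rangle=2\,\frac{\sigma_i-\sigma_j}{\lambda_i-\lambda_j}.$$
Thus the $\lambda_i$ are ordered like the $\sigma_i$. This proves (iv).

**Step 7: Part (iii).** Let $Q=\nabla f$. Differentiating $\|\nabla f\|_F^2=n$ gives $\nabla^2f[\nabla f]=0$. So for small $t$,
$$Q(W+tQ)=Q(W),\qquad f(W+tQ)=f(W)+nt.$$
The map $W\mapsto W+tQ(W)$ therefore sends a small connected piece of a leaf with center $C$ into a leaf with some center $C'$.

By (2), both $W-C$ and $W+tQ-C'$ have the form $QS$ with $S$ symmetric. Hence so does $C'-C$. Since $Q^\top dQ$ is skew, $\langle C'-C,Q\rangle$ is constant on the piece.

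By (4) and the independence in Step 5, $Q$ is a submersion from the leaf to the Stiefel manifold. Fix a value $Q_0$. The function $R\mapsto\langle C'-C,RQ_0\rangle$ is then constant near $I$ in $SO(m)$, and hence on all of $SO(m)$ by analyticity. Its Haar mean is zero, so it vanishes. For $m\ge3$, $SO(m)$ spans $\mathbb R^{m\times m}$, so $C'=C$.

The translated pieces fill a neighborhood, so $C$ is constant on $\Omega$. Now (11) holds on $\Omega$, where $\lambda$ has rank $n$. This proves (iii). ∎

### A.2 Proof of Theorem 2

We have $\nabla L=NAZ$. Hence
$$P(\nabla L(W_R))=N\,P(AZ)\,R,\qquad \delta_P=\|P(AZ)-P(Z)\|_F .$$
The gradient of $\|Z\|_*$ with respect to $W$ is $NP(Z)$. This gives the upper bound in (i).

**Step 1: Averaging.** Given $f$, put $F_R=N^\top\nabla f(W_R)R^\top$. For every skew matrix $T$,
$$\frac{d}{dt}\Big|_{t=0}f(C+NZe^{tT}R)=\langle F_R,ZT\rangle .$$
By invariance of Haar measure, the left side has mean zero. So $F=\mathbb E_RF_R$ has $Z^\top F$ symmetric. By Jensen's inequality,
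$$\mathbb E_R\|P(\nabla L(W_R))-\nabla f(W_R)\|_F^2\ge\|P(AZ)-F\|_F^2 .$$

For (iii), choose $R$ to maximize $f(W_R)$ and take $F=hF_R$. Again $Z^\top F$ is symmetric, and the error at $W_R$ is at least $\|P(AZ)-F\|_F$. It remains to bound this norm from below whenever $Z^\top F$ is symmetric.

**Step 2: Reduction to a square matrix.** Take a thin SVD $Z=U\Sigma V^\top$ with $U\in O(p)$. Put $\hat A=U^\top AU$, and let $\hat A\Sigma=OS$ be the polar decomposition. Then $P(AZ)=UOV^\top$ and $\delta_P=\|O-I\|_F$.

Let $E=O-U^\top FV$, so that $\|E\|_F\le\|P(AZ)-F\|_F$. Since $\Sigma U^\top FV=V^\top Z^\top FV$ is symmetric,
$$\Sigma O-O^\top\Sigma=\Sigma E-E^\top\Sigma.\tag{12}$$

**Step 3: The bound in (i).** With $\Delta=O-I$, equation (12) becomes
$$\Sigma\Delta+\Delta\,(O^\top\Sigma)=\Sigma E-E^\top O\,(O^\top\Sigma).$$
Put $B=(O^\top\hat AO)^{1/2}$ and $K=B^{-1}SB^{-1}\succ0$. Then $O^\top\Sigma=B^{-2}S=B^{-1}KB$. Multiplying on the right by $B^{-1}$ gives
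$$\Sigma(\Delta B^{-1})+(\Delta B^{-1})K=\Sigma(EB^{-1})+(-E^\top OB^{-1})K.$$
Use eigenbases of $\Sigma$ on the left and $K$ on the right. Each entry of $\Delta B^{-1}$ is then a convex combination of the corresponding entries of $EB^{-1}$ and $-E^\top OB^{-1}$. Hence
$$\|\Delta B^{-1}\|_F^2\le2\|E\|_F^2\|B^{-1}\|^2 .$$
Since $\|B\|^2\|B^{-1}\|^2=\kappa$, this gives $\delta_P^2\le2\kappa\|E\|_F^2$.

**Step 4: The bound in (ii).** Put $M=O\Sigma$, so that $M^\top M=\Sigma^2$. The matrix $\hat AM^\top=OSO^\top$ is symmetric, so $\hat AM^\top=M\hat A$. Therefore
$$[\hat A,M]=\hat A(M-M^\top)=\hat A\,O(\Sigma O-O^\top\Sigma)O^\top .$$
By (12), its Frobenius norm is at most $2\|A\|\|Z\|\|E\|_F$. The same bound holds for $[\hat A,M^\top]=-[\hat A,M]^\top$. Thus
$$\|[A,ZZ^\top]\|_F=\big\|[\hat A,M^\top]M+M^\top[\hat A,M]\big\|_F\le4\|A\|\|Z\|^2\|E\|_F .$$
With Step 1, this proves (i)–(iii).

**Step 5: Part (iv).** Here $Z=N^\top(W-W_*)$ is an i.i.d. Gaussian matrix independent of $C$. So $W_R$ has the same law as $W$, and the numerator in (iv) is at least the mean square of the bound in (ii).

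Given the eigenvalues $s_i$ of $ZZ^\top$, its eigenvectors $w_i$ are Haar distributed. Write $\operatorname{Var}$ for the variance of the empirical eigenvalue distribution. The fourth moments of Haar measure give
$$\mathbb E(w_i^\top Aw_j)^2=\frac{p\operatorname{Var}(A)}{(p-1)(p+2)}\qquad(i\ne j).$$
Also $\sum_{i,j}(s_i-s_j)^2=2p^2\operatorname{Var}(ZZ^\top)$. Conditionally on the $s_i$, therefore,
$$\mathbb E\|[A,ZZ^\top]\|_F^2=\frac{2p^3\operatorname{Var}(A)\operatorname{Var}(ZZ^\top)}{(p-1)(p+2)}\ge\frac{16p}{9}\operatorname{Var}(A)\operatorname{Var}(ZZ^\top).$$
The last step uses $(p-4)^2\ge0$. Divide by $16\|A\|^2\|Z\|^4$, take expectations, and use $\|P(\nabla L)\|_F^2=p$. ∎

### A.3 Proof of Theorem 3

**Step 1: Reduction to separated eigenvalues.** Both maps satisfy $\Phi(R_1GR_2)=R_1\Phi(G)R_2$ for orthogonal $R_1,R_2$. Using diagonal sign matrices, we get $\Phi(G)=\sum_i\phi_i(\sigma)u_iv_i^\top$.

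Work in the chamber $\sigma_1>\dots>\sigma_n>0$. By (4), $D\Phi$ acts on $E^-_{ij}$, $E^+_{ij}$ and $\mathcal N_i$ by the scalars
$$\mu^-_{ij}=\frac{\phi_i+\phi_j}{\sigma_i+\sigma_j},\qquad \mu^+_{ij}=\frac{\phi_i-\phi_j}{\sigma_i-\sigma_j},\qquad \mu_i=\frac{\phi_i}{\sigma_i}.$$
On $\operatorname{span}\{u_iv_i^\top\}$ it acts by the Jacobian $\partial\phi$. Call $\sigma$ *separated* if each $\mu^-_{ij}$ and each $\mu_i$ differs from all the other scalars and is not an eigenvalue of $\partial\phi$.

If $\Phi(\nabla L)$ is a gradient, then $D\Phi\,H=H\,D\Phi^\top$. Let $E$ lie in a block $\mathbb RE^-_{ij}$ or $\mathcal N_i$, with scalar $\mu$. Then $D\Phi[HE]=\mu HE$. At a separated point, $HE$ must lie in the same block. Since $H$ is symmetric, it also preserves the orthogonal complement of these blocks.

By (1), $H$ then commutes with $D_P$, so the Jacobian $D_PH$ of $P(\nabla L)$ is symmetric. The Poincaré lemma gives an exact surrogate near each separated point.

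Separation is the nonvanishing of finitely many analytic functions on the connected chamber. If none vanishes identically, separated spectra satisfying (R1) are open and dense. Since $\nabla L$ is a local diffeomorphism, the theorem then follows from Theorem 1(iii). We now check that none vanishes identically.

**Step 2: Gaussian noise.** The map $\Phi_s$ is a Gaussian convolution of a bounded map, so it is analytic. From $\Phi_s(tG)=\Phi_{s/t}(G)$ and the smoothness of $P$ near a full-rank $G$,
$$t\,D\Phi_s(tG)=D\Phi_{s/t}(G)\longrightarrow D_P\qquad(t\to\infty).$$
Under (R1), $\sigma$ is separated for $P$. So $t\sigma$ is separated for $\Phi_s$ when $t$ is large.

**Step 3: Newton–Schulz.** Let $d=\deg g$. By scale invariance we may work on the unit sphere, writing $x=\sigma$, and we may assume that $g$ is monic. A polynomial that vanishes on an open piece of the sphere is divisible by $\sum_kx_k^2-1$. Its top-degree part is then divisible by $q=\sum_kx_k^2$. We show that this never happens for the polynomials concerned.

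The top-degree parts of $\mu^-_{ij}$, $\mu^+_{ij}$ and $\mu_i$ are
$$\frac{x_i^d+x_j^d}{x_i+x_j},\qquad \frac{x_i^d-x_j^d}{x_i-x_j},\qquad x_i^{d-1}.$$
Split each polynomial by its parity in every variable. Divisibility by $q$ passes to these components, and a nonzero multiple of $q$ involves all $n\ge3$ variables.

Every difference of two of the displayed polynomials has a nonzero component in only two variables. If one of them comes from $\mu^\pm_{ij}$, take the component odd in both $x_i$ and $x_j$. Otherwise the difference is $x_i^{d-1}-x_j^{d-1}$. So no two scalars agree identically. For the same reason, none vanishes identically.

On the sphere, $\partial\phi=\operatorname{diag}(g'(x_k))(I-xx^\top)$. The matrix determinant lemma gives
$$\det(\partial\phi-\mu I)=-\mu\sum_kx_k^2\prod_{l\ne k}\big(g'(x_l)-\mu\big).$$
After relabeling, $\mu$ is $\mu_1$ or $\mu^-_{12}$. Let $\bar\mu$ be its top-degree part. The part of the sum with the highest possible degree is
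$$\sum_kx_k^2\prod_{l\ne k}\big(d\,x_l^{d-1}-\bar\mu\big).$$
Evaluate it at the complex point $x=(1,t,\mathrm i\sqrt{1+t^2},0,\dots,0)$, where $q=0$. There $\bar\mu$ equals $1$ or $(1+t^d)/(1+t)$.

By the intermediate value theorem, some $t\in(0,1)$ satisfies $d\,t^{d-1}=\bar\mu$. For this $t$, only the term $k=2$ survives. It is nonzero, because $|x_l|\ne t$ for all $l\ne2$. So this polynomial is not divisible by $q$. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** By analyticity, $H$ is invertible on an open dense set. There $\nabla L$ is a local diffeomorphism, so regular points are dense.

Suppose an exact surrogate exists, and apply Theorem 1(iii) near a regular point $W_0$. For fixed $Z$ near $W_0-C$, the vector $\lambda(C+R_1ZR_2)$ is continuous in $(R_1,R_2)$. It takes finitely many values, since its entries are signed singular values of $Z$. So it is constant for $(R_1,R_2)$ near $(I,I)$. The claimed symmetry thus holds on an open set of triples $(R_1,R_2,Z)$, and everywhere by analyticity.

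Conversely, put $Z=W-C$. Differentiating the symmetry shows that $G^\top Z$ and $GZ^\top$ are symmetric. In the frame of $G$, this reads
$$\sigma_iZ_{ij}=\sigma_jZ_{ji},\qquad \sigma_jZ_{ij}=\sigma_iZ_{ji},\qquad \sigma_iZ_{n+a,i}=0 .$$
At regular points $Z$ is therefore diagonal in that frame, which is (2). The converse in Theorem 1 applies. ∎

**Corollary 2.** If $H=cI$ with $c>0$, then $\|W-W_*\|_*$ is an exact surrogate where $W-W_*$ has full rank, with $W_*$ the minimizer. Now suppose a path surrogate exists on a nonempty open set.

*Step 1: A regular point exists.* The map $W\mapsto G$ is affine and onto $\mathcal V=\operatorname{range}H$. So the open set contains a point $W$ satisfying (R1).

Suppose $\mathcal V_W\ne\mathcal V$. Then some nonzero $B\in\mathcal V$ has $\langle B,G\rangle=0$ and $HB\in\mathbb RQ$. Since $H$ is positive definite on $\mathcal V$, we can normalize so that $HB=Q$, and this determines $B$ uniquely.

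For small $t\ne0$, the gradient at $W+tB$ is $G+tQ$. It has the same polar factor and still satisfies (R1). But now $\langle B,G+tQ\rangle=t\langle B,HB\rangle\ne0$. So $\mathcal V_{W+tB}=\mathcal V$, and $W+tB$ is regular.

*Step 2: The Hessian is scalar.* Work on a leaf near a regular point. Put $E=u_{n+1}v_1^\top$ if $m>n$, where $u_{n+1}$ is the first column of $U_2$. Put $E=E^+_{12}$ if $m=n$. By (4) and (10), $\langle dG,E\rangle$ is a multiple of $\langle dW,E\rangle$ on $Q^\perp$. Hence
$$HE\in\operatorname{span}(E,Q).\tag{13}$$

The forms $\alpha_{ij},\beta_{ij},\gamma_{ai}$ are independent, and the choice of $U_2$ is arbitrary. So (13) holds for an open set of frames $(U,V)\in O(m)\times O(n)$. Since $H$ is constant, (13) is a polynomial condition on the frame. It therefore holds on a whole connected component.

Replace $(u_1,u_2)$ by $(u_2,-u_1)$. If $m=n$, also replace $(v_1,v_2)$ by $(-v_2,v_1)$. This keeps the component and the matrix $E$. It changes $Q$ to a matrix $Q'$ that is orthogonal to $E$ and not proportional to $Q$. Applying (13) to both frames gives $HE\in\mathbb RE$.

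So a whole $SO(m)\times SO(n)$ orbit consists of eigenvectors of $H$. The orbit is connected, so they share one eigenvalue. It spans $\mathbb R^{m\times n}$, because $SO(m)$ spans $\mathbb R^{m\times m}$ and $SO(n)$ is transitive on unit vectors. Hence $H$ is a multiple of the identity.

*Step 3: Part (a).* Use the singular frames of $A_1$. Almost surely, $A_1=\Sigma$ has distinct positive diagonal entries, and the entries of $A_2$ have distinct nonzero absolute values.

If $\Pi_1\Sigma=\Sigma\Pi_2$, then $\Pi_2$ commutes with $\Sigma^2$. So $\Pi_1=\Pi_2$ is diagonal, and it commutes with $A_2$ only if it is $0$ or $I$. If $O^\top\Sigma$ is symmetric, its square is $\Sigma^2$. So $O$ is a diagonal sign matrix, and $O^\top A_2$ is not symmetric. Thus $\mathcal V$ is mixing.

Next consider $\prod_k\big(\sum_ik_i\sigma_i\big)$, taken over all nonzero $k\in\{-2,\dots,2\}^n$. This product is invariant under signed permutations of $\sigma$, so it is a polynomial in the matrix entries. Where it is nonzero, (R1) holds. It is almost surely nonzero at $A_1$, and hence on a dense subset of $\mathcal V$. Finally, $H=\sum_kA_k\otimes A_k$ is almost surely not scalar.

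*Step 4: Part (b).* Define $A,N,Z$ as in Section 4.2, and restrict the surrogate to a slice $\{C+NZ:Z\in\mathbb R^{p\times n}\}$. Since $P(\nabla L)=NP(AZ)$, the restriction is a path surrogate for the least-squares loss $\frac12\langle Z,AZ\rangle$. For this loss $\mathcal V=\mathbb R^{p\times n}$.

Steps 1 and 2, after transposing if $p<n$, show that $A$ is scalar. Conversely, if $A$ is scalar, then $\|Z\|_*$ is an exact surrogate wherever $Z$ has full rank. ∎
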